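# Online Demand Selection under an Emission Quota: A Nearly Tight Single-Sample Guarantee in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum Feasible Vehicle Assignment problem (MFVA) of Najar, Barth and Strozecki, a heterogeneous fleet delivers as much as it can under an emission quota. We study its online version, in which $n$ independent packages of integer quantity at most $W$ arrive one by one and are accepted or refused irrevocably. We assume that destinations lie in the Euclidean plane and that no single round trip emits more than half of the quota. Let $L=\lceil\log_2\min(n,W)\rceil+2$. We give a polynomial-time policy that sees only one past day, never violates the quota or a capacity, and is $O(L^{3/8}\log^2L)$-competitive for the expected delivered quantity. The ratio is thus constant when quantities are bounded. The exponent $3/8$ is optimal: even with one vehicle and known distributions, every policy has worst-case ratio $\Omega((L/\log L)^{3/8})$.

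## 1 Introduction

A transporter subject to an emission quota cannot always serve all of its customers. Najar, Barth and Strozecki [11] formalized the resulting **demand selection** problem when all demands are known in advance. In their experiments, reinforcement learning did not generalize from one set of destinations to another. They proposed dynamic versions of the problem as the next step, expecting learning to be more useful there.

We determine how much can be learned in a basic dynamic version. Orders arrive during a booking period, each must be answered at once, and the vehicles leave when the period ends. The difficulty is that the emission caused by an order depends on orders that have not arrived yet.

We adapt the two layers of [11]. The **routing layer** is called once, on the orders of a past day. The **assignment layer** then accepts a new order if it is close to one of the past routes, relative to its quantity. The main question is overfitting: routes optimized for one day might pass near almost none of the orders of the next.

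**Related Works.** Acceptance rules based on insertion costs are common in home delivery [4], including insertion into historical routes [16]. We know of no competitive guarantee for them under a hard quota.

Building a backbone on a sample and attaching later requests to it gives constant ratios for stochastic Steiner tree and a priori TSP [8, 15]. The closest recent result is a single-sample ratio of $2+\sqrt2$ for prize-collecting TSP in any metric [19], where one minimizes length plus rejection penalties. These problems have no hard budget. With one, no constant ratio is possible in general metrics (Appendix A.2).

With one uncapacitated vehicle and fixed destinations, our problem is a prophet problem under a downward-closed constraint. For known distributions, Rubinstein [12] obtains ratios $O(\log n)$ for binary values and $O(\log^2n)$ in general. For arbitrary constraints these are tight up to powers of $\log\log n$ [2, 13]; see also [17, 18]. The geometry of the plane lets us go below both bounds, with one sample and in polynomial time.

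Several of our tools have precedents. Union bounds over coarse descriptions of paths are classical for greedy lattice animals [6, 10]. We separate exceptionally large values as in [12] and treat them with the rule of [14]. Our lower bound nests nearly flat gadgets, as Alon and Azar [1] do for online Steiner trees. Its offline route collects weight at many scales through small deviations, as in the work of Ganguly, Ginsburg and Nam [7]. Its analysis uses Jones's traveling salesman theorem [9].

**Our Contributions.** We assume independent packages, and that no round trip to a single destination emits more than half of the quota.

- In the plane, for any fleet and any arrival order, one past day suffices for a polynomial-time policy with ratio $O(L^{3/8}\log^2L)$ (Theorem 2). This is $O(1)$ for packages of a few units, the case considered in [11].
- No policy has a worst-case ratio better than $\Omega((L/\log L)^{3/8})$ in the plane, whatever its training data and running time (Theorem 4). The optimal ratio is therefore $L^{3/8+o(1)}$.
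- In finite metrics of doubling dimension $\delta$, the ratio $O(\delta L)$ is achievable (Theorem 3), and $\Omega(\delta/\log\delta)$ is necessary already for unit quantities (Appendix A.2).

The main step is a generalization bound that holds for all routings simultaneously (Theorem 1). It allows the routing layer to be treated as a black box.

## 2 Problem Setting

The hub is the origin of $\mathbb R^2$. A **package** is a pair $(p,q)$, with a destination $p$ at distance at most $\rho$ from the hub and a quantity $q\in\{0,\dots,W\}$. Quantity $0$ means that the package is absent. Packages cannot be split.

Each **vehicle** $v$ of the fleet $\mathcal V$ has a capacity $Cap_v$ and an emission factor $Ef_v\ge0$. Packages that fit in no vehicle are regarded as absent. A **routing** $R$ gives each vehicle a route $R_v$, a closed polygonal curve from the hub through the destinations of its packages. The route of an unused vehicle is the hub alone. Each package is on at most one route, and the quantity $\mathrm{load}(R_v)$ carried by $v$ is at most $Cap_v$. We write
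$$\mathrm{load}(R)=\sum_v\mathrm{load}(R_v),\qquad \mathrm{em}_v(R_v)=Ef_v\,\mathrm{len}(R_v),\qquad \mathrm{em}(R)=\sum_v\mathrm{em}_v(R_v).$$
A routing is **admissible** if $\mathrm{em}(R)\le Q$, where $Q>0$ is the quota. We assume that
$$2\rho\,Ef_v\le Q/2\quad\text{for all }v\in\mathcal V.\tag{H}$$

A **day** is a sequence $X$ of $n$ independent random packages, whose distributions may differ. We let $\mathrm{OPT}(X)$ be the largest load of an admissible routing of packages of $X$.

In **online MFVA**, a policy is given $\mathcal V,Q,n,W$ and a past day $X$. The packages of an independent copy $X'$ then arrive one at a time. Their order may depend on $X$, on $X'$ and on the random choices of the policy. Each package is accepted or refused on arrival, and the accepted set must have an admissible routing. The policy is **$c$-competitive** if its expected accepted quantity is at least $\mathbb E\,\mathrm{OPT}(X')/c$.

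We do not consider the secondary cost objective of [11]. Arithmetic on distances has unit cost.

## 3 Solving the Routing Layer

The routing layer solves the static problem on the past day, keeping a quarter of the quota in reserve. The following lemma is proved by standard arguments in Appendix B.

**Lemma 1.** *There are an absolute constant $\alpha\ge1$ and a deterministic polynomial-time algorithm that, in any metric and under (H), returns a routing $R$ with $\mathrm{em}(R)\le 3Q/4$ and $\mathrm{load}(R)\ge\mathrm{OPT}(X)/\alpha$.*

We now show that such a routing remains useful on a new day.

### 3.1 Covering a Path by Boxes

Let $b\ge2$ be the least power of two with $b^8\ge L$, and let
$$a=b^3,\qquad s=b^5.$$
The **excess** of a path from $z$ to $z'$ is its length minus $|z'-z|$.

Given $z,z'$ and an integer $k\ge1$, use coordinates with origin $z$ and with $z'$ on the nonnegative horizontal axis. If $z=z'$, keep the standard directions. A **box** of $(z,z',k)$ is a rectangle $[x_1,x_2]\times[m-3,m+3]$, where $x_1,x_2,m$ are integers with $|x_1|,|x_2|\le s+2$ and $|m|\le3b\sqrt k$. The box is **long** if $x_2-x_1\ge a$, and **short** otherwise.

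**Lemma 2.** *Let $\pi$ be a polygonal path from $z$ to $z'$, of length at most $s+1$ and excess at most $k/a$.*

1. *Some family of boxes of $(z,z',k)$, at most $k+1$ of them short, covers all points within distance $1$ of $\pi$ and only points within distance $6$ of $\pi$.*
2. *Every family of long boxes of $(z,z',k)$ has a subfamily of size $O(b^3k)$ with the same union.*

*Proof.* Call *deficit* of a subpath its length minus its horizontal advance. Deficits are nonnegative and additive, and the deficit of $\pi$ is its excess. A subpath of length $l$ and deficit $e$ changes height by at most
$$\sqrt{l^2-(l-e)^2}\le\sqrt{2le}.$$
In particular, $\pi$ stays within $2b\sqrt k$ of the horizontal axis.

Cut $\pi$ into consecutive pieces, ending a piece as soon as its length reaches $a$ or its deficit reaches $1/a$. Along a piece, the height differs from its initial value by at most $\sqrt2$. It therefore stays in $[m-2,m+2]$, where $m$ is the integer nearest to the initial height. If the horizontal range of the piece is $[x,x']$, give it the box
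$$[\lfloor x\rfloor-1,\lceil x'\rceil+1]\times[m-3,m+3].$$
This box contains the $1$-neighborhood of the piece and lies within $\sqrt{2^2+5^2}<6$ of it. At most $k$ pieces have deficit $1/a$. Every other piece, except possibly the last, advances by at least $a-1/a$ and so receives a long box. This proves the first claim.

For the second claim, take for each $m$ a minimal subfamily with the same union. No abscissa belongs to three of its boxes, so it has at most $2(2s+4)/a=O(b^2)$ members. There are $O(b\sqrt k)$ values of $m$. ∎

### 3.2 Generalization from One Day

Let $\tau>0$. A package $(p,q)$ is **$\tau$-close** to a set $\Gamma$ for vehicle $v$ if
$$Ef_v\,\mathrm{dist}(p,\Gamma)\le\frac{qQ}{8\tau}.$$
A package on $R_v$ is **small** if $q\le Cap_v/4$, and **bulky** otherwise. Let $\mathrm{small}(R_v)$ be the total quantity of the small packages on $R_v$.

Fix a routing $R$ and a set $U\subseteq\mathcal V$. Count a package of a fresh day if, for some $v\in U$, it has $q\le Cap_v/2$ and is $\tau$-close to $R_v$ for $v$. Let $\Phi_\tau(R,U)$ be the expected total quantity of the counted packages.

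**Theorem 1.** *Let $\kappa=C\,L^{3/8}\log^2L$, where $C$ is a sufficiently large absolute constant. Assume (H), fix $\tau>0$, and suppose that all quantities are always at most $\tau$. With probability at least $0.99$, every admissible routing $R$ of packages of $X$ and every $U\subseteq\mathcal V$ satisfy*
$$\sum_{v\in U}\mathrm{small}(R_v)\le\kappa\,\bigl(\tau+\Phi_\tau(R,U)\bigr).$$

*Proof.* For each range of quantities, we enclose the routes in a region that has a short description and contains few packages in expectation. A union bound over descriptions then controls the actual number of packages.

**Classes and groups.** Class $j\ge0$ consists of the packages with $2^j\le q<2^{j+1}$. The classes with $2^{j+1}\le\tau/n$ contain a total quantity of at most $\tau$, and we discard them. Those with $2^j>\min(\tau,W)$ are empty. At most $L$ classes remain, and $j$ ranges over these.

For a region $A$, let $X_j(A)$ be the number of packages of class $j$ in $A$, and let $\mu_j(A)=\mathbb E X_j(A)$.

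Put vehicle $v$ in group $g\ge0$ if $2^{-g-1}<4\rho Ef_v/Q\le2^{-g}$, and in group $\infty$ if $Ef_v=0$. By (H), every vehicle has a group. Let
$$r_{j,g}=\frac{2^{j+g}\rho}{16\tau}.$$
A package of class $j$ within distance $8r_{j,g}$ of the route of a vehicle of group $g$ is $\tau$-close to that route.

Let $G_j$ be the least $g$ with $2^{j+g}\ge2\tau$. The $G_j$ are distinct positive integers and $2^j<4\tau2^{-G_j}$, so
$$\sum_j2^jG_j\le8\tau.\tag{1}$$

**The union bound.** Below we specify, for each $j$, how certain binary strings describe regions. This rule depends on the distributions but not on $X$.

For a fixed region $A$, the count $X_j(A)$ is a sum of independent indicators, so $\mathbb E e^{X_j(A)}\le e^{2\mu_j(A)}$. By Markov's inequality, the bound
$$X_j(A)\le2\mu_j(A)+u+G_j+6\tag{2}$$
fails with probability at most $e^{-u-G_j-6}$. We have
$$\sum_j\sum_{u\ge0}2^ue^{-u-G_j-6}<0.01.$$
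Hence, with probability at least $0.99$, inequality (2) holds for all $j$, all $u$ and all regions described by $u$ bits. Assume this event, and fix any $R$ and $U$.

Let $U_j=\{v\in U:Cap_v\ge2^{j+2}\}$. Small packages of class $j$ carried by $U$ are carried by $U_j$. Moreover, every package of class $j$ has $q\le Cap_v/2$ for all $v\in U_j$. Let $\Phi_j$ be the expected *number* of packages of class $j$ counted in $\Phi_\tau(R,U)$, so that
$$\sum_j2^j\Phi_j\le\Phi_\tau(R,U).\tag{3}$$

We construct a region $A_j$ containing the routes of $U_j$. Suppose first that $U_j$ has a vehicle of group at least $G_j$. Its route contains the hub, so all packages of class $j$ are $\tau$-close to it. We then take $A_j=\mathbb R^2$, described by $O(1)$ bits, and we have $\mu_j(A_j)=\Phi_j$. We set $K_j=0$ in this case. In the next two steps, all vehicles of $U_j$ have group less than $G_j$.

**Cutting the routes into stretches.** Concatenate the routes of the vehicles of $U$ in group $g$, in order of decreasing capacity. This gives a curve $\gamma_g$ of length $\ell_g$. Parametrize it by arclength and keep it constant after its end. Admissibility gives
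$$\sum_g2^{-g}\ell_g\le8\rho.\tag{4}$$
The routes of $U_j$ in group $g$ form a prefix of $\gamma_g$. Define
$$P_g(r)=\sum_{i\ge0}|\gamma_g((i+1)r)-\gamma_g(ir)|.$$
The triangle inequality gives $P_g(2r)\le P_g(r)\le\ell_g$.

Consider a group $g$ that meets $U_j$, and take $r=r_{j,g}$ as the unit of length. Join the consecutive points $\gamma_g(ir)$ of the prefix. Split this polygon into **stretches** of $s$ edges. The last stretch may be shorter, or a single point. There are at most $\ell_g/(sr)+1$ stretches. Truncating a path does not increase its excess, so their excesses sum to at most $(P_g(r)-P_g(sr))/r$.

Extend each stretch at both ends to the nearest points $z,z'$ of the lattice $a^{-1}\mathbb Z^2$, breaking ties by a fixed rule. If its excess was $e$, its new excess is at most $e+3/a$. Lemma 2 thus applies with $k=\lceil ae\rceil+3$. Call the boxes given by its first claim the *used* boxes. They cover the prefix, and all their points are within distance $7r$ of it.

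Let $K_j$ be the sum of the integers $k$ over all stretches of all groups. Then
$$K_j\le4G_j+\sum_{g<G_j}\frac1{r_{j,g}}\Bigl(\frac{4\ell_g}{s}+a\bigl(P_g(r_{j,g})-P_g(s\,r_{j,g})\bigr)\Bigr).$$
Since $r_{j,g}$ doubles with $j$ and $s$ is a power of two, telescoping gives
$$\sum_j\bigl(P_g(r_{j,g})-P_g(s\,r_{j,g})\bigr)\le\ell_g\log_2s.$$
Using $2^j/r_{j,g}=16\tau2^{-g}/\rho$ together with (1) and (4), we obtain
$$\sum_j2^jK_j\le32\tau+128\tau\Bigl(\frac{4L}s+a\log_2s\Bigr)=O(\tau\,b^3\log b).\tag{5}$$

**The region.** Listing all used boxes would take too many bits. We list only the short ones and those that bring enough new expected packages.

Let $H$ start as the union of the short used boxes, over all stretches of all groups. While some long used box $B$ has $\mu_j(B\setminus H)\ge b^{-3}$, add $B$ to $H$. Every package of class $j$ in $H$ is counted in $\Phi_j$. Hence $\mu_j(H)\le\Phi_j$, and at most $b^3\Phi_j$ long boxes are added.

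Let $A_j$ be the union of $H$ and of all long boxes $B$ of all stretches, *used or not*, that satisfy $\mu_j(B\setminus H)<b^{-3}$. This region contains every used box, hence the routes of $U_j$. By the second claim of Lemma 2, a stretch contributes $O(k)$ to $\mu_j(A_j\setminus H)$. Therefore
$$\mu_j(A_j)\le\Phi_j+O(K_j).$$

Given $\mu_j$, the region $A_j$ is determined by the following data. For each $g<G_j$, list the stretches in order. For each stretch, give $z'-z$, the integer $k$, and those of its boxes that were put in $H$. The points $z$ are then known, because the first stretch starts at the hub and each later one starts where the previous one ends. As $k\le as+3$, each item takes $O(\log b)$ bits. Including separators, the description has
$$O\bigl(G_j+(K_j+b^3\Phi_j)\log b\bigr)$$
bits.

**Conclusion.** In both cases, (2) gives $X_j(A_j)=O\bigl(G_j+(K_j+b^3\Phi_j)\log b\bigr)$. By (1), (3) and (5),
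$$\sum_{v\in U}\mathrm{small}(R_v)\le\tau+\sum_j2^{j+1}X_j(A_j)=O(b^3\log^2b)\,\bigl(\tau+\Phi_\tau(R,U)\bigr).$$
Finally, $b\le2L^{1/8}$. ∎

## 4 A Method for Solving the Assignment Layer

### 4.1 Greedy Insertion

Let $R$ be the routing given by Lemma 1 on the past day. Take $\kappa\ge20$ as in Theorem 1, and set the **target**
$$\tau=\frac{\mathrm{load}(R)}{16\alpha\kappa}.$$
The policy, called $\texttt{Insert}$, chooses one of three modes uniformly at random.

- **Single mode.** Accept only the first package whose quantity exceeds all quantities of the past day. Ties are broken by independent uniform labels.
- **Small mode.** A package is *eligible* for $v$ if $q\le Cap_v/2$ and it is $\tau$-close to $R_v$ for $v$.
- **Bulky mode.** A package is *eligible* for $v$ if $Cap_v/4<q\le Cap_v$ and it is $\tau$-close to the hub for $v$.

In the last two modes, all vehicles start empty. A package is accepted if it is eligible for some vehicle $v$ whose current load is at most $Cap_v/4$, and if the total accepted quantity remains at most $\tau$. It is then assigned to such a vehicle. If $\tau=0$, these modes accept nothing.

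The accepted set always has an admissible routing. In single mode this follows from (H). In the other modes capacities are respected, since in bulky mode a vehicle of load at most $Cap_v/4$ is empty. Let each vehicle follow $R_v$ and serve each of its packages by a round trip from the nearest point of $R_v$. A package of quantity $q$ adds at most $qQ/(4\tau)$ to the emission. The total emission is at most $3Q/4+Q/4$, and shortcutting gives an admissible routing.

### 4.2 Competitive Ratio

The next lemma removes the dependence on the arrival order.

**Lemma 3.** *Consider the small or the bulky mode. Suppose that some packages of $X'$, each of quantity at most $\tau/2$ and of total quantity $Y$, can be assigned within capacities to vehicles for which they are eligible. Then, in any order, $\texttt{Insert}$ accepts a quantity of at least $\min(\tau/2,Y/5)$.*

*Proof.* Suppose that the accepted quantity $Y'$ is less than $\tau/2$. Then the target causes none of these packages to be refused. Call $v$ *full* if its final load exceeds $Cap_v/4$. The packages that the given assignment places on other vehicles were all accepted, so they total at most $Y'$. Those that it places on full vehicles total at most $\sum_{v\text{ full}}Cap_v\le4Y'$. ∎

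**Theorem 2.** *In the Euclidean plane, with independent packages and under (H), $\texttt{Insert}$ runs in polynomial time and is $O(L^{3/8}\log^2L)$-competitive for every fleet.*

*Proof.* The running time follows from Lemma 1. Let $M=\mathbb E\,\mathrm{OPT}(X)$, which we may assume positive, and set
$$\tau_0=\frac M{8\alpha\kappa},\qquad t=\frac M{64\alpha^2\kappa}.$$
It suffices to show that one of the three modes accepts $\Omega(t)$ in expectation.

**One large package.** Let $q^*$ be the largest quantity of a day. Condition on the $n$ unordered pairs formed by the $i$-th packages of $X$ and $X'$, with their labels. With probability at least $1/4$, the largest of the $2n$ packages is in $X'$ and the second largest is in $X$. Single mode then accepts the largest. It therefore earns at least $\mathbb Eq^*/4$, and we may assume that $\mathbb Eq^*<t/10$.

**Typical days.** Call a package *huge* if $q>t$. A day contains a huge package with probability at most $0.1$. By independence,
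$$\mathbb Eq^*\ge\sum_i\mathbb E[q_i\mathbf 1_{q_i>t}]\,\Pr(\text{no other package is huge})\ge0.9\sum_i\mathbb E[q_i\mathbf 1_{q_i>t}].$$
Let $\tilde X$ be $X$ with its huge packages made absent, and let $f=\mathrm{OPT}(\tilde X)$. It follows that $M-t\le\mathbb Ef\le M$.

Let $f_i$ be the optimum of $\tilde X$ without package $i$. Then $0\le f-f_i\le q_i\le t$ for the packages of a fixed optimal routing, and $f_i=f$ for the others. The Efron–Stein inequality [3, Theorem 3.1] gives
$$\mathrm{Var}f\le\sum_i\mathbb E(f-f_i)^2\le tM.$$
Since $t\le M/1280$, Chebyshev's inequality shows that $f\in[M/2,2M]$ with probability at least $0.98$.

Call a day *typical* if it has no huge package, its optimum is in $[M/2,2M]$, and the conclusion of Theorem 1 holds for $\tilde X$ with parameter $\tau_0$. A day is typical with probability at least $0.8$. If $X$ is typical, then $M/(2\alpha)\le\mathrm{load}(R)\le2M$, and so
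$$2t\le\tau\le\tau_0,\qquad \mathrm{load}(R)/2\ge2\kappa\tau_0.\tag{6}$$
A typical day has *small type* if small packages make up at least half of the load of the routing computed on it. Otherwise it has *bulky type*. One of the two types has probability at least $0.4$.

**Small type.** Suppose that small type has probability at least $0.4$, and fix a past day of this type. For every $U\subseteq\mathcal V$, Theorem 1 and (6) give
$$2\kappa\tau_0\le\sum_{v\notin U}Cap_v+\kappa\bigl(\tau_0+\Phi_{\tau_0}(R,U)\bigr),$$
where $\Phi$ refers to packages that are not huge. Hence
$$\sum_{v\notin U}Cap_v+\Phi_{\tau_0}(R,U)\ge\tau_0\ge\tau.\tag{7}$$

For $S\subseteq\mathcal V$, let $w_S$ be the expected quantity of the non-huge packages of $X'$ that are eligible, in small mode, for exactly the vehicles of $S$. For the analysis only, build a network with the following arcs:

- an arc of capacity $w_S$ from the source to each $S$;
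- an arc of infinite capacity from $S$ to each $v\in S$;
- an arc of capacity $Cap_v$ from each $v$ to the sink.

A finite cut with vehicle set $U$ on the sink side has capacity at least $\sum_{v\notin U}Cap_v+\sum_{S\cap U\ne\emptyset}w_S$. Since $\tau_0$-close implies $\tau$-close, this is at least $\tau$ by (7). Take a flow of value $\tau$, and divide it by $8$ to get a flow $\varphi$.

Independently for each non-huge package of $X'$, with set of eligible vehicles $S$, mark it with $v\in S$ with probability $\varphi(S,v)/w_S$. Leave it unmarked with the remaining probability. The expected quantity marked with $v$ is at most $Cap_v/8$, and the expected total marked quantity is $\tau/8$.

*Keep* a package marked with $v$ if the other packages marked with $v$ total at most $Cap_v/2$, and all other marked packages total at most $\tau/2$. Given the package and its mark, each condition fails with probability at most $1/4$, by independence and Markov's inequality. The kept quantity $Y$ thus has expectation at least $\tau/16$.

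The kept packages respect the capacities, and $Y\le\tau/2+t\le\tau$. By Lemma 3, small mode accepts at least $Y/5$, whose expectation is at least $\tau/80\ge t/40$.

**Bulky type.** Suppose that bulky type has probability at least $0.4$. With probability at least $0.8\cdot0.4$, the day $X$ is typical and $X'$ has bulky type. Let $R'$ be the routing that Lemma 1 would compute on $X'$. By (6), applied to both days, its bulky packages total at least $2\kappa\tau_0\ge40\tau$. None of them is huge.

A bulky package on $R'_v$ that is not eligible for $v$ in bulky mode satisfies
$$q<\frac{8\tau Ef_v|p|}Q\le\frac{4\tau\,\mathrm{em}_v(R'_v)}Q.$$
A route has at most three bulky packages, so these ineligible packages total at most $12\tau$. The other bulky packages total at least $28\tau$. By Lemma 3, bulky mode accepts at least $\tau/2\ge t$. ∎

The proof uses only the guarantee stated in Lemma 1. The routing layer may therefore improve its routing by any deterministic heuristic that keeps the emission at most $3Q/4$ and does not decrease the load.

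### 4.3 Other Distance Matrices

A finite metric has doubling dimension at most $\delta\ge1$ if every ball is covered by $2^\delta$ balls of half its radius. In such a metric, we identify a route with its set of stops, including the hub, when measuring closeness.

**Theorem 3.** *In a finite metric of doubling dimension at most $\delta$, with independent packages and under (H), $\texttt{Insert}$ with $\kappa=C\delta L$ is $O(\delta L)$-competitive, for a sufficiently large absolute constant $C$.*

*Proof.* Sections 4.1 and 4.2 use the plane only through Theorem 1. We prove that theorem with the new $\kappa$ by changing the construction of $A_j$ in the case where all groups of $U_j$ are less than $G_j$.

For each $r=r_{j,g}$, fix in advance a maximal $r$-separated set containing the hub, called the net. Follow the routes of $U_j$ in group $g$, if there are any. Mark the hub, then repeatedly mark the first stop at distance more than $r$ from the last marked stop. Round each marked stop to a nearest net point. Let $A_j$ be the union, over all groups, of the balls of radius $2r$ around these net points.

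The region contains all stops, and each ball lies within $3r$ of a stop of its group. Hence $\mu_j(A_j)\le\Phi_j$.

If two consecutive marked stops are at distance $D>r$, their net points are within $3D$ of each other. A ball of radius $3D$ contains $(2D/r)^{O(\delta)}$ net points. Writing $\lceil D/r\rceil$ in unary, followed by an index, describes the next net point with $O(\delta D/r)$ bits. So $A_j$ is described by $O(G_j+\delta\sum_g\ell_g/r_{j,g})$ bits. By (1)–(4),
$$\sum_j2^jX_j(A_j)=O\bigl(\Phi_\tau(R,U)+\delta L\tau\bigr).\qquad∎$$

## 5 Discussion

For independent packages in the plane and under (H), the best competitive ratio of online MFVA is $L^{3/8+o(1)}$. It is reached by one call to a static solver on one past day, followed by greedy insertion. By Theorem 4 below, more data and more computation can improve the worst-case ratio only by a power of $\log L$.

Our constants are large and we have not optimized them, so learning methods may still gain much on practical instances. Three questions remain open here: the exact power of $\log L$, the optimal exponent for identically distributed packages, and the case where vehicles move while orders arrive.

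## A Limits to Online Demand Selection

### A.1 Optimality of the Exponent

**Theorem 4.** *For all sufficiently large $n$ and $W$, there is a planar instance with one vehicle, independent packages and a fixed arrival order, satisfying (H), on which every policy has ratio $\Omega((L/\log L)^{3/8})$. This holds even if the policy knows the distributions, chooses its route at the end, and may exceed the quota by a fixed constant factor.*

We use the following theorem of Jones [9]. Let $T$ be a rectifiable curve in the plane. For a dyadic square $S$, let $3S$ be the concentric square with three times the side, and let $\omega(S)$ be the width of the thinnest strip containing $T\cap3S$. Then
$$\sum_S\frac{\omega(S)^2}{\mathrm{side}(S)}=O(\mathrm{len}(T)).\tag{8}$$

*Proof.* In our instance, light packages arrive first and force the policy to choose among many nearly straight paths. A heavy package then appears on a random one of these paths. The construction is repeated at many scales.

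In this proof, $b$ is a large integer, and
$$w=\frac1{2b^2},\qquad h=b^{-5},\qquad B=b^{20},\qquad \Lambda=\lfloor b^8/40\rfloor.$$

**The gadget.** We draw a plane graph over the segment from $(0,0)$ to $(1,0)$. For each row $m\in\{1,\dots,b\}$, define junctions and apexes by
$$J_{m,c}=(1/4+cw,\ 3mh)\quad(0\le c\le b^2),\qquad A_{m,c}=J_{m,c}+(w/2,\ h)\quad(0\le c<b^2).$$
Row $m$ consists of the sides of the triangles $J_{m,c}A_{m,c}J_{m,c+1}$. We also join $(0,0)$ to each $J_{m,0}$, and each $J_{m,b^2}$ to $(1,0)$. The **sites** are the apexes whose column $c$ satisfies $2\le c\le b^2-3$. There are $N\ge b^3/2$ sites.

The *path of the site* $A_{m,c}$ goes from $(0,0)$ to $(1,0)$ along the horizontal edges of row $m$, except in column $c$, where it passes through the apex. It has $b^2+3$ edges. Since $\sqrt{x^2+y^2}\le x+y^2/(2x)$, its length is at most
$$1+4(3bh)^2+2h^2/w=1+40b^{-8}.$$

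Remove a length $b^{-11}$ from both ends of every edge. Pack the rest of the edge with as many consecutive segments of length $1/B$ as fit. These segments are the **children** of the original segment. There are at most $2bB$ children, and those on the path of any site have total length at least $1-b^{-8}$.

For a segment $\sigma$, let $|\sigma|$ be its length and $D_\sigma$ the open disc with diameter $\sigma$. Edges with a common endpoint form an angle $\Omega(h)$, and other pairs of edges are at distance $\Omega(h)$. The shortened edges are thus at mutual distance $\Omega(b^{-16})$, which is much larger than $1/B$. They are also at distance $\Omega(b^{-11})$ from the boundary of the parent's disc. Hence the discs of the children are pairwise disjoint and lie in the disc of the parent.

**The instance.** Start with the unit segment at level $0$. Place a similar copy of the gadget on every segment of levels $0,\dots,\Lambda-1$, where the children of a segment of level $j<\Lambda-1$ have level $j+1$. The last level has no children.

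Each segment $\sigma$ has one package, of quantity $B^{\Lambda-1}|\sigma|$, at an independent uniform site of its gadget. We measure quantities in units of $B^{\Lambda-1}$, so this package is worth $|\sigma|$. Packages arrive by decreasing level.

The hub is at $(-1,0)$ in these coordinates. The vehicle has emission factor $1$ and enough capacity for all packages. With $\rho=2$ and $Q=8$, assumption (H) holds.

The number of packages and the largest quantity are at most $b^{22\Lambda}\le b^{b^8}$. Choose the largest $b$ with $b^{b^8}\le\min(n,W)$, and pad the instance with absent packages. Then $b^8=\Omega(L/\log L)$.

**The offline value.** Start with the unit segment as a curve. For $j=0,\dots,\Lambda-1$, replace each segment of level $j$ on the curve by the path of the site of its package. The final curve has length at most $(1+40b^{-8})^\Lambda\le e$. Joining its ends to the hub gives a length less than $6$.

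At step $j$, the replaced segments have total length at least $(1-b^{-8})^j\ge1/2$. Their packages remain on the curve, since no child contains a site of its parent. So $\mathrm{OPT}\ge\Lambda/2=\Omega(b^8)$ on every day.

**The online value.** Let $T$ be the final route of a policy, so that $\mathrm{len}(T)=O(1)$. We show that the expected accepted quantity is $O(b^5)$. Let $\varepsilon=1/60$.

Call $\sigma$ *occupied* if its package or that of a descendant is accepted. Let $F_\sigma$ be $D_\sigma$ minus the discs of its occupied children. The sets $F_\sigma$ of occupied segments are pairwise disjoint.

Call $\sigma$ *costly* if its package is accepted and $T$ has length at least $\varepsilon h|\sigma|$ in $F_\sigma$. Then
$$\sum_{\sigma\text{ costly}}|\sigma|\le\frac{\mathrm{len}(T)}{\varepsilon h}=O(b^5).\tag{9}$$

We now work in the coordinates of the gadget of $\sigma$. A point is *touched* if it is within $h/10$ of an accepted package of a proper descendant of $\sigma$. The site $A_{m,c}$ is *prepared* if it is touched and, in addition, either $J_{m,c-1}$ and $J_{m,c}$ are both touched, or $J_{m,c+1}$ and $J_{m,c+2}$ are both touched. Let $\nu_\sigma$ be the number of prepared sites of $\sigma$.

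*Claim 1. If the package of $\sigma$ is accepted and $\sigma$ is not costly, then its site is prepared.*

Let $A_{m,c}$ be the site. Let $\Pi$ be the rectangle between the abscissas of $J_{m,c-1}$ and $J_{m,c+2}$, with heights in $[3mh-h,\,3mh+2h]$.

For $y\in T\cap\Pi$, the disc of radius $\varepsilon h$ around $y$ lies in $D_\sigma$. It contains a length at least $\varepsilon h$ of $T$, because $T$ connects $y$ to the hub. As $\sigma$ is not costly, this disc meets the disc of an occupied child. Since $1/B\le\varepsilon h$, the point $y$ is within $2\varepsilon h$ of the gadget, and within $2\varepsilon h$ of an accepted package of a proper descendant. Taking $y=A_{m,c}$ shows that the site is touched.

Follow $T$ from the site until it reaches the boundary of $\Pi$. The horizontal sides of $\Pi$ are at distance at least $h$ from the gadget, so $T$ reaches a vertical side. Suppose that it is the right side; the other case is symmetric. Then $T$ meets, within $\Pi$, the vertical lines through $J_{m,c+1}$ and $J_{m,c+2}$.

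Each such meeting point is within $2\varepsilon h$ of row $m$, since the rest of the gadget is at distance at least $h$ from $\Pi$. The edges of the row have slopes at most $1$ in absolute value, so the point is within $4\varepsilon h$ of the junction. Both junctions are therefore within $6\varepsilon h=h/10$ of accepted packages of proper descendants. This proves Claim 1.

*Claim 2. On every day, $\sum_\sigma\nu_\sigma|\sigma|=O(b^8)$.*

Consider a column $c$ of $\sigma$ with $\nu\ge1$ prepared sites, and let $m$ be the lowest row containing one. There are points $J',J''\in T$ within $h/10$ of the two touched junctions of that site. There is also a point $A'\in T$ within $h/10$ of the highest prepared site of the column.

At the abscissa of $A'$, the line $J'J''$ has height within $3h/10$ of $3mh$. The height of $A'$ is at least $3mh+(3\nu-2)h-h/10$. So $A'$ is at vertical distance at least $\nu h/2$ from the line.

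The abscissas of $J'$ and $J''$ differ by at least $w/2$, so the triangle $A'J'J''$ has area at least $w\nu h/8$. Its sides have length at most $2w$. Every strip containing it therefore has width at least $\nu h/8$.

Return to the coordinates of the plane. Choose a dyadic square $S$ containing the apex $A_{1,c}$ of $\sigma$, with side in $[4w|\sigma|,8w|\sigma|)$. The triangle lies in $3S$, so
$$\frac{\omega(S)^2}{\mathrm{side}(S)}\ge\frac{\nu^2h^2|\sigma|}{512w}\ge\frac{\nu|\sigma|}{256\,b^8}.$$
Each square is chosen for $O(1)$ pairs $(\sigma,c)$. Indeed, its side determines the level, the inclusion $S\subseteq D_\sigma$ then determines $\sigma$, and the apexes $A_{1,c}$ are spaced by $w|\sigma|$. Claim 2 now follows from (8).

The prepared sites of $\sigma$ are determined before its package arrives. This package therefore lands on a prepared site with conditional probability $\nu_\sigma/N$. By (9) and the two claims, the expected accepted quantity is at most
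$$O(b^5)+\frac1N\,\mathbb E\sum_\sigma\nu_\sigma|\sigma|=O(b^5).$$
The ratio is $\Omega(b^3)=\Omega((L/\log L)^{3/8})$. ∎

### A.2 Role of the Assumptions

We adapt the example of Babaioff, Immorlica and Kleinberg [2]. Take $k^k$ destinations at distance $1$ from the hub. Each has $k$ potential unit packages, each present independently with probability $1/k$. The arrival order is fixed. There is one vehicle, with emission factor $1$ and enough capacity for all packages.

With probability at least $1-1/e$, some destination receives all of its $k$ packages. On the other hand, once a policy first accepts a package at a destination, at most one more arrives there in expectation. If the quota allows only one or two destinations to be visited, the ratio is therefore $\Omega(k)$.

- **General metrics.** Make the destinations the leaves of a star, and let $Q=4$. Then (H) holds and at most two leaves can be visited. The doubling dimension is $O(k\log k)$. This gives the lower bounds $\Omega(\log n/\log\log n)$ and $\Omega(\delta/\log\delta)$ for unit quantities.
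- **The plane without (H).** Put the destinations on the unit circle, and let $Q=2$. Only one can be visited, so the ratio is $\Omega(\log n/\log\log n)$ for unit quantities. Assumption (H) thus cannot simply be dropped from Theorem 2.

## B Details on the Routing Layer

We prove Lemma 1. Let $Q'=3Q/4$, and let $\mathrm{OPT}'$ be the optimum for the quota $Q'$.

**Reducing the quota.** Traverse the routes of an optimal routing for $Q$ one after another. Split its packages into four consecutive groups, according to the quarter of $[0,Q]$ that contains the cumulated emission at their delivery. Each group can be served by keeping the part of the traversal between its first and last packages, and joining these two packages to the hub. By (H), this emits at most $Q/4+2\cdot Q/4=Q'$. Hence $\mathrm{OPT}'\ge\mathrm{OPT}(X)/4$.

**The algorithm.** We use the following consequence of [5], with the usual scaling of prizes. For an absolute constant $\beta\ge1$, given a metric, prizes and a length bound, one can find in polynomial time a closed route through the hub that respects the bound and collects at least $1/\beta$ of the best possible prize.

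Assume that $\mathrm{OPT}'>0$. By trying all powers of two up to $nW$ and keeping the best result, we may suppose that we know $Z$ with $Z\le\mathrm{OPT}'<2Z$.

Process the vehicles one at a time. For vehicle $v$ and each $y\in\{1,2,4,\dots\}$ with $y\le Cap_v$, run the above algorithm on the unserved packages of quantity at most $Cap_v$. Use the quantities as prizes, and the emission bound $\min(1,4y/Z)\,Q'$. Say that $y$ *succeeds* if the route collects at least $y/\beta$.

Give $v$ the route of the largest successful $y$, if there is one. If its load exceeds $Cap_v$, keep a subset of total quantity between $Cap_v/2$ and $Cap_v$. The resulting route has load at least $y/(2\beta)$, which is at least $Z/(8\beta Q')$ times its emission.

**Analysis.** Suppose that the total emission exceeds $Q'$ at some step, and stop at the first such step. The total load is then at least $Z/(8\beta)$. The last route alone respects $Q'$, and so do the earlier routes together. We return the better of these two routings, which has load at least $Z/(16\beta)$.

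Otherwise, return the final routing $R$. Let $R^*$ be optimal for $Q'$, and let $z_v$ be the quantity on $R^*_v$ that $R$ leaves unserved. The vehicles with $z_v\le Z\,\mathrm{em}_v(R^*_v)/(2Q')$ contribute at most $Z/2$ to $\sum_vz_v$. For any other vehicle, the power of two in $(z_v/2,z_v]$ succeeded, so $\mathrm{load}(R_v)\ge z_v/(4\beta)$. Therefore
$$Z\le\mathrm{load}(R)+\sum_vz_v\le(1+4\beta)\,\mathrm{load}(R)+Z/2.$$
In both cases the load is at least $Z/(16\beta)$. Lemma 1 follows with $\alpha=128\beta$. ∎
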